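\documentclass[onecolumn,pra,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{The noise cost of making quantum correlations broadcastable\\ is the regularized discord}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider many copies of a finite-dimensional state $\rho_{AB}$ and ask how
much noise must be applied to the $A$ systems, together with an arbitrary
uncorrelated ancilla, before their correlations with $B$ can be broadcast to two
observers with vanishing error. The task mentions no measurement, and a state
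that is broadcastable to any given accuracy can be far from every separable
state. We prove that the optimal rate of noise is nevertheless the regularized
quantum discord. The converse rests on a form of quantum Darwinism that is
uniform in the number of copies. However $n$ copies of $A$ are distributed among
$k$ observers, their average quantum mutual information with $B^n$, per copy,
exceeds the regularized classical correlation by at most
$O((\ln d/k)^{1/3}\ln(dk))$, where $d$ bounds the dimensions of one copy of $A$
and of $B$. Earlier general bounds need a number of observers exponential in
$n$. It follows that the squashed entanglement and the entanglement cost are,
respectively, the first member and the limit of one non-decreasing sequence of
regularized conditional entropies, indexed by the number of observers. All of
these results come from an extension of the Koashi--Winter inequality to quantum
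side information whose deconstruction cost per copy is small.
\end{abstract}

\maketitle

\section{Introduction}

The no-broadcasting principle draws a line between classical and quantum
information \cite{BCFJS96}. For correlations, it says that Alice can pass her
share of a state $\rho_{AB}$ to two observers, leaving each of them exactly as
correlated with Bob as she was, if and only if her share is classical
\cite{PHH08,LS10}. Quantum Darwinism turns this into an account of the classical
world. The properties of a system that we regard as objective are those recorded
redundantly in its environment, and they are expected to be the outcomes of a
measurement \cite{Z09}.

Berta, Brand\~{a}o, Majenz, and Wilde \cite{BBMW} attached a cost to the passage
from quantum to classical correlations, in the noise model of Groisman
\textit{et al}.~\cite{GPW05}. They showed that the conditional quantum mutual
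information (CQMI) is the rate of noise needed to \textit{deconstruct} a
tripartite state, that is, to make it approximately Markov. They then applied
this to environment-induced superselection, or \textit{einselection}. Given
$\rho_{AB}$ and a measurement on $A$, the rate of noise needed to reduce the
correlations to those that survive the measurement is the quantum discord
\cite{OZ01,HV01} of that measurement.

In that task the measurement is given in advance, and the final state is required
to be recoverable from a classical record. In this paper we ask whether
redundancy alone forces the same cost. Alice applies noise to her share of
$\rho_{AB}^{\otimes n}$, and the only requirement is that the result can be
\textit{broadcast to two observers} with small error. She can certainly achieve
this by simulating a measurement. The question is whether she can do better by
keeping an extensive amount of correlation that is redundant without being
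classical.

The natural approach is to argue that an almost broadcastable state is almost
classical. This is false: Appendix~\ref{app:fermions} gives states that can be
broadcast with arbitrarily small error and yet stay at trace distance at least
$1/2$ from all separable states. Quantitative forms of quantum Darwinism meet the
same obstacle. Brand\~{a}o, Piani, and Horodecki \cite{BPH15} proved that, when a
fixed system is distributed among $k$ observers, their best average mutual
information with Bob tends to that of the best measurement as $k\to\infty$. Their
proof approximates the channel to a typical observer by a measurement. This
requires $k$ to be polynomially large in the dimension of the system, as does the
improvement in \cite{QR21}. For $n$ copies, the number of observers must then be
exponential in $n$. The de Finetti theorems of \cite{BCY11,BH13} need only
$k\gg n$, but they hold in a restricted norm that does not control quantum mutual
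information. None of these results covers a large system seen by a moderate
number of observers, which is the regime that we need.

\section{Main result}

All logarithms are natural and all systems are finite-dimensional. We assume
$|B|\geq2$ throughout. The classical correlation of $\rho_{AB}$, its
regularization, and the regularized discord are
\begin{equation}
J(\overline{A};B)_\rho\equiv\max_{\Lambda_{A\to Z}}I(Z;B),\qquad
J^\infty(\overline{A};B)_\rho\equiv\lim_{n\to\infty}\frac1nJ(\overline{A^n};B^n)_{\rho^{\otimes n}},\qquad
D^\infty(\overline{A};B)_\rho\equiv I(A;B)_\rho-J^\infty(\overline{A};B)_\rho,
\end{equation}
where the maximum is over measurements on $A$ with outcome $Z$. Our operational
result is that the minimum rate of noise needed to make $\rho_{AB}$ broadcastable
is $D^\infty(\overline{A};B)_\rho$ (Theorem~\ref{thm:cost}).

The converse follows from a form of quantum Darwinism that holds uniformly in the
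number of copies (Theorem~\ref{thm:darwin}). For all $n$ and $k$, and every
channel from $A^n$ to observers $V_1,\dots,V_k$ of any dimension,
\begin{equation}
\frac{1}{nk}\sum_{j=1}^kI(V_j;B^n)\leq J^\infty(\overline{A};B)_\rho
+\Delta\!\left(\frac{2H(A)_\rho}{k}\right).
\label{eq:darwin}
\end{equation}
The error term depends on the dimension of a single copy of $B$:
\begin{equation}
\Delta(x)\equiv\inf_{0<\kappa\leq1}\left\{\kappa\ln\frac{e|B|^2}{\kappa}
+\frac{c_0^2\ln|B|}{\kappa^2}\,x\right\},
\label{eq:Delta}
\end{equation}
where $c_0$ is the universal constant in \eqref{eq:poly}. The function $\Delta$
is concave and non-decreasing. The choice $\kappa=x^{1/3}$ gives
$\Delta(x)=O(x^{1/3}\ln(|B|/x))$ for $0<x\leq1$.

The first term in \eqref{eq:darwin} cannot be lowered, since Alice can measure
$A^n$ and give the outcome to everyone. If $|A|,|B|\leq d$, then $O(\ln^4d)$
observers bring the second term below any fixed constant, for every $n$.
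Appendix~\ref{app:locking} shows that $\Omega(\ln d)$ observers are necessary in
general. Even for $n=1$, the dependence on dimension is thus exponentially better
than in \cite{BPH15,QR21}. The price at $n=1$ is that we compare with $J^\infty$
and not with $J$. The two agree for separable states \cite{DW04}.

Behind \eqref{eq:darwin} is an entropy inequality (Theorem~\ref{thm:KW}). Koashi
and Winter \cite{KW04} showed that classical side information $Z$ about a state
$\rho_{BR}$ leaves a conditional entropy $H(B|Z)$ no smaller than the
entanglement cost $E_C(\rho_{BR})$. Quantum side information can do much better.
We prove that it cannot do much better if it is cheap to deconstruct: every
extension of $\rho_{BR}^{\otimes n}$ to systems $VE$ satisfies
\begin{equation}
\frac1nH(B^n|V)\geq E_C(\rho_{BR})-\Delta\!\left(\frac1nI(B^nR^n;V|E)\right).
\end{equation}
The same inequality identifies the entanglement cost as the limit of a hierarchy
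that starts at the squashed entanglement (Theorem~\ref{thm:hierarchy}).

The proof does not approximate $V$ by a classical system. It instead reuses $V$.
A recovery map acting on $E$ emits a long sequence of fresh versions of $B^nR^n$,
and we test each of them against the same system $V$. The tests all pass with a
probability that decays at a rate of at most the CQMI per round, and the size of
$V$ becomes negligible over many rounds. This leaves a state with an
exponentially small component of low Schmidt rank. A low-degree polynomial
amplifies that component at little cost in entanglement.

Section~\ref{sec:background} collects the facts that we use, and
Section~\ref{sec:protocol} defines the task. Section~\ref{sec:repeat} treats
repeated recovery, and Section~\ref{sec:norm} treats the amplification.
Section~\ref{sec:KW} combines them to prove the two inequalities above.
Section~\ref{sec:cost} determines the noise cost, and Section~\ref{sec:squashed}
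gives the consequences for squashed entanglement. Section~\ref{sec:discussion}
lists what remains open.

\section{Background}
\label{sec:background}

\subsection{Entropies and distances}

We write $H(A)_\rho$ for the von Neumann entropy, $H(B|V)=H(BV)-H(V)$ for the
conditional entropy, and $I(X;V|E)=H(X|E)-H(X|VE)$ for the CQMI. The Schatten
norms are $\|\cdot\|_p$, and a norm of an operator without a subscript is the
operator norm. The trace distance is $\frac12\|\rho-\sigma\|_1$. It is at most
$\sqrt{1-F(\rho,\sigma)}$, where $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$ is
the fidelity. Powers and logarithms of a positive semi-definite operator are
taken on its support.

The Petz--R\'enyi divergences are monotone in their order, so the relative
entropy obeys
\begin{equation}
-2\ln\Tr\{\sqrt\sigma\sqrt\rho\}\leq D(\sigma\|\rho)\leq\ln\Tr\{\sigma\rho^{-1}\sigma\}
\label{eq:petz}
\end{equation}
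whenever the support of $\sigma$ lies in that of $\rho$. If two states on $BV$
have trace distance at most $\delta\leq1$, their conditional entropies $H(B|V)$
differ by at most
\begin{equation}
2\delta\ln|B|+(1+\delta)\,h\!\left(\frac{\delta}{1+\delta}\right),
\label{eq:AFW}
\end{equation}
where $h$ is the binary entropy \cite[Lemma~2]{W16}. The second term is at most
$2\ln2$.

\subsection{Entanglement cost and classical correlation}

The entanglement of formation $E_F(\rho_{BR})$ is the minimum average entropy of
$B$ over decompositions of $\rho_{BR}$ into pure states. For a state on $B^mR^m$,
the cut is always between $B^m$ and $R^m$, and we call each pair $B_iR_i$ a
\textit{site}. The function $E_F$ is convex, subadditive on tensor products, and
non-increasing under local channels. The entanglement cost is \cite{HHT01}
\begin{equation}
E_C(\rho)=\lim_{m\to\infty}\frac1mE_F(\rho^{\otimes m})=\inf_m\frac1mE_F(\rho^{\otimes m}).
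\end{equation}
It is convex \cite{DHR02} and at most $\ln|B|$. Both $E_F$ and $E_C$ obey the
continuity bound \eqref{eq:AFW}, with $\delta$ replaced by
$\sqrt{\delta(2-\delta)}$ \cite[Corollary~4]{W16}.

For a pure state $\psi_{ABR}$, the Koashi--Winter identity \cite{KW04} and its
regularization read
\begin{equation}
E_F(\psi_{BR})=\min_{\Lambda_{A\to Z}}H(B|Z),\qquad
J^\infty(\overline{A};B)_\psi=H(B)_\psi-E_C(\psi_{BR}).
\label{eq:KW-identity}
\end{equation}

\subsection{Analytic tools}
\label{sec:tools}

\textit{Interpolation.} Let $\mathbb{S}\equiv\{z:0\leq\re z\leq1/2\}$. Suppose
that $f$ is entire and bounded on $\mathbb{S}$, with $f(0)=1$ and $|f(it)|\leq1$
for real $t$. Hadamard's three-lines theorem gives
$|f(x)|\leq\sup_t|f(1/2+it)|^{2x}$ for $x\in[0,1/2]$. Differentiating at $x=0$,
we get
\begin{equation}
\re f'(0)\leq\sup_{t\in\mathbb{R}}\ln|f(1/2+it)|^2.
\label{eq:three-lines}
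\end{equation}
We also use the version for Schatten norms (see, e.g., \cite[Theorem~2]{B13}). If
a matrix-valued function $O$ is entire and bounded on $\mathbb{S}$, with
$\|O(it)\|\leq1$ and $\|O(1/2+it)\|_2\leq\mu$ for all real $t$, then
\begin{equation}
\|O(\theta/2+it)\|_{2/\theta}\leq\mu^\theta\qquad(0<\theta<1,\ t\in\mathbb{R}).
\label{eq:stein}
\end{equation}

\textit{The substate theorem} \cite{JRS09,JN12}. For all $C,\delta>0$ there is a
number $p\in(0,1/2]$, depending only on $C$ and $\delta$, with the following
property. Whenever $D(\sigma\|\rho)\leq C$, some state $\sigma'$ within trace
distance $\delta$ of $\sigma$ satisfies $p\sigma'\leq\rho$.

\textit{Polynomial approximation} \cite{KLS96,BCWZ99}. There is a universal
constant $c_0\geq2$ such that, for every $m\in\mathbb{N}$ and
$\delta\in(0,1/2]$, some real multilinear polynomial $q$ satisfies
\begin{equation}
\deg q\leq c_0\sqrt{m\ln(1/\delta)},\qquad
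|q(x_1,\dots,x_m)-x_1\cdots x_m|\leq\delta
\label{eq:poly}
\end{equation}
on $\{0,1\}^m$. A multilinear function on a cube attains its extrema at vertices,
so the same bound holds on $[0,1]^m$.

\section{Broadcast einselection protocol}
\label{sec:protocol}

We use the local unitary randomizing model of \cite{BBMW}. Let
$n,M\in\mathbb{N}$ and $\varepsilon\in[0,1]$. An $(n,M,\varepsilon)$
\textit{broadcast einselection protocol} for $\rho_{AB}$ has three ingredients: an
ancilla state $\vartheta_{A'}$, an ensemble $\{p_i,U^i\}_{i=1}^M$ of unitaries on
$\hat A\equiv A^nA'$, and a channel $\mathcal{B}$ from $\hat A$ to two copies
$\hat A_1\hat A_2$ of that system. The noise produces the state
\begin{equation}
\sigma_{\hat AB^n}\equiv\sum_{i=1}^Mp_i\,U^i
\left(\rho_{AB}^{\otimes n}\otimes\vartheta_{A'}\right)U^{i\dagger}.
\label{eq:sigma}
\end{equation}
Let $\mathcal{B}_1\equiv\Tr_{\hat A_2}\circ\,\mathcal{B}$ and
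$\mathcal{B}_2\equiv\Tr_{\hat A_1}\circ\,\mathcal{B}$ be the channels to the two
observers. The only requirement is \textit{local broadcastability}:
\begin{equation}
F\big(\sigma_{\hat AB^n},\mathcal{B}_j(\sigma_{\hat AB^n})\big)\geq1-\varepsilon,
\qquad j=1,2.
\label{eq:broadcastable}
\end{equation}

\begin{definition}[Achievable rate]
We call $r$ an achievable rate for broadcast einselection of $\rho_{AB}$ if,
given any $\varepsilon\in(0,1)$ and $\delta>0$, an $(n,M,\varepsilon)$ protocol
with $M\leq e^{n(r+\delta)}$ exists for all large enough $n$.
\end{definition}

\begin{definition}[Broadcasting cost]
The broadcasting cost $\mathcal{C}(\overline{A};B)_\rho$ is the infimum of the
achievable rates.
\end{definition}

\begin{remark}
\label{rem:measure}
The einselection-simulation protocols of \cite{BBMW} require
$F(\sigma,(\mathcal{P}\circ\mathcal{M})(\sigma))\geq1-\varepsilon$ for a
measurement $\mathcal{M}$ and a preparation $\mathcal{P}$. This implies
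\eqref{eq:broadcastable}, because the outcome can be copied and $\mathcal{P}$
applied to each copy. Appendix~\ref{app:fermions} shows that there is no
dimension-independent implication in the other direction.
\end{remark}

\section{Repeated recovery costs at most the CQMI per round}
\label{sec:repeat}

If $I(X;V|E)$ is small, then $X$ can be recovered from $E$ with its correlations
with $V$ almost intact \cite{FR15}. Li and Winter \cite{LW18} iterated the
recovery map and bounded the accumulated error by the triangle inequality. Our
CQMI will be proportional to $n$, and the number of rounds will be unbounded, so
we need a multiplicative bound. We get one by taking powers of the contraction
that Lin, Kim, and Hsieh used to prove an operator form of weak monotonicity
\cite{LKH23}. The use of complex interpolation for recoverability follows
\cite{W15,JRSWW18}; see also \cite{BT23} for its use in monogamy inequalities.

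\begin{theorem}
\label{thm:repeat}
Let $\omega_{XVE}$ be a positive definite state. Let $K(z)$ be an entire family
of operators on $XV$ that is bounded on $\mathbb{S}$, with $K(0)=I$ and
$\|K(it)\|\leq1$ for real $t$. Then, for all $N\in\mathbb{N}$,
\begin{equation}
N\left[\re\Tr\{\omega_{XV}K'(0)\}-I(X;V|E)_\omega\right]
\leq\sup_{\re z=1/2}\ln\left\|K_{X_NV}(z)\cdots K_{X_1V}(z)\right\|^2,
\end{equation}
where $X_1,\dots,X_N$ are copies of $X$ and all factors act on the same system
$V$.
\end{theorem}

\begin{proof}
Let $|\psi\rangle_{XVEF}$ purify $\omega_{XVE}$, with $|F|=|XVE|$, and denote all
of its marginals by $\omega$. Define
\begin{equation}
S(z)\equiv\omega_{XE}^{z}\,\omega_E^{-z}\,\omega_F^{-z}\,\omega_{XF}^{z},\qquad
f(z)\equiv\langle\psi|\big(K(z)S(z)\big)^N|\psi\rangle.
\label{eq:S}
\end{equation}
The function $f$ is entire and bounded on $\mathbb{S}$. Every factor is a
contraction on the imaginary axis, so $|f(it)|\leq1$. The operator $S(0)$ is the
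projection onto the support of $\omega_{XF}$, which fixes $|\psi\rangle$. Hence
$f(0)=1$. Since $H(F)=H(XVE)$ and $H(XF)=H(VE)$, we also have
\begin{equation}
\langle\psi|S'(0)|\psi\rangle=-H(XE)+H(E)+H(F)-H(XF)=-I(X;V|E)_\omega.
\label{eq:S-derivative}
\end{equation}
The product rule gives $f'(0)=N[\Tr\{\omega_{XV}K'(0)\}-I(X;V|E)_\omega]$. By
\eqref{eq:three-lines}, it remains to bound $|f(z)|$ when $\re z=1/2$.

Fix such a $z$, and expand in an orthonormal basis of $X$:
\begin{equation}
\omega_{XE}^z\omega_E^{-z}=\sum_{x,y}|x\rangle\langle y|\otimes a_{xy},\qquad
\omega_F^{-z}\omega_{XF}^z=\sum_{y,x}|y\rangle\langle x|\otimes b_{yx},\qquad
K(z)=\sum_{x',x}|x'\rangle\langle x|\otimes K_{x'x},
\end{equation}
and $|\psi\rangle=\sum_x|x\rangle|\psi_x\rangle$. The operators $a_{xy}$,
$b_{yx}$, and $K_{x'x}$ act on $E$, $F$, and $V$, respectively. Because
$\re z=1/2$,
\begin{equation}
\sum_{x,y}a_{xy}^\dagger a_{xy}=\omega_E^{-\bar z}\Tr_X\{\omega_{XE}\}\,\omega_E^{-z}=I_E,\qquad
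\sum_{y,x}b_{yx}b_{yx}^\dagger=\omega_F^{-z}\Tr_X\{\omega_{XF}\}\,\omega_F^{-\bar z}=I_F.
\end{equation}
The following are therefore unit vectors on $X_0\cdots X_NY_1\cdots Y_NVEF$,
where each $Y_j$ is a further copy of $X$:
\begin{align}
|\Psi_N\rangle&\equiv\sum|x_0\cdots x_N\rangle|y_1\cdots y_N\rangle\otimes
a_{x_Ny_N}\cdots a_{x_1y_1}|\psi_{x_0}\rangle,\\
|\Phi_N\rangle&\equiv\sum|x'_0\cdots x'_N\rangle|y_1\cdots y_N\rangle\otimes
b_{y_1x'_0}^\dagger\cdots b_{y_Nx'_{N-1}}^\dagger|\psi_{x'_N}\rangle.
\end{align}
Multiplying out the product in \eqref{eq:S} and grouping the factors by the
system on which they act, we find that
\begin{align}
f(z)&=\sum\langle\psi_{x'_N}|
\big(K_{x'_Nx_N}\cdots K_{x'_1x_1}\big)
\big(a_{x_Ny_N}\cdots a_{x_1y_1}\big)
\big(b_{y_Nx'_{N-1}}\cdots b_{y_1x'_0}\big)|\psi_{x'_0}\rangle\nonumber\\
&=\langle\Phi_N|K_{X_NV}(z)\cdots K_{X_1V}(z)|\Psi_N\rangle.
\label{eq:unfold}
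\end{align}
Thus $|f(z)|\leq\|K_{X_NV}(z)\cdots K_{X_1V}(z)\|$, as required.
\end{proof}

The vector $|\Psi_N\rangle$ purifies the result of applying one rotated Petz map
$N$ times to $E$, and $X_1,\dots,X_N$ are the systems that it emits. The
operators $K_{X_jV}$ are the tests.

\section{From the entanglement cost to a norm bound}
\label{sec:norm}

Two difficulties arise when we relate the emitted systems to the entanglement
cost. They are correlated with one another, and they pass the tests only with
exponentially small probability. We deal with these in turn.

\subsection{Correlated copies are no cheaper than independent ones}

The \textit{average marginal} of a state $\omega$ on $N$ sites is
$\frac1N\sum_i\omega_{B_iR_i}$. The next lemma implies that $E_C$ equals the
broadcast regularization of $E_F$, in the sense of \cite{PCMH09}. Such
regularizations of entanglement measures are also studied in \cite{AEC26}, and we
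claim no priority for the lemma. We prove it to keep the argument self-contained.

\begin{lemma}
\label{lem:marginal}
If a state $\omega$ on $N$ sites has average marginal $\rho$, then
$E_F(\omega)\geq NE_C(\rho)$.
\end{lemma}

\begin{proof}
Permuting the sites at random does not increase $E_F$. We may therefore assume
that every site of $\omega$ has marginal $\rho$, in which case the support of
$\omega$ lies in that of $\rho^{\otimes N}$. There are three steps.

\textit{Step 1: states near $\rho^{\otimes m}$ are not more expensive.} For each
large $m$, let $\tau$ be a permutation-invariant state on $m$ sites with
$D(\tau\|\rho^{\otimes m})\leq\ln2$, and let $\tau_s$ be its marginal on $s$
sites. We claim that one can choose $s=m-o(m)$ such that
\begin{equation}
\limsup_{m\to\infty}\frac1mE_F(\tau_s)\leq E_C(\rho).
\label{eq:step1}
\end{equation}
The non-negative numbers
\begin{equation}
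\eta_s\equiv D(\tau_s\|\tau_{s-1}\otimes\rho)
=D(\tau_s\|\rho^{\otimes s})-D(\tau_{s-1}\|\rho^{\otimes(s-1)})
\end{equation}
sum to at most $\ln2$. Hence some $s>m-\sqrt m$ has
$\eta_s\leq1/\lfloor\sqrt m\rfloor$. Write
$|\sqrt\alpha\rangle\equiv\sum_i\sqrt\alpha|i\rangle\otimes|i\rangle$ for the
canonical purification of a state $\alpha$, taken in a product basis. By
\eqref{eq:petz}, the squared overlap of $|\sqrt{\tau_s}\rangle$ with
$|\sqrt{\tau_{s-1}}\rangle\otimes|\sqrt\rho\rangle$ is at least $1-\eta_s$. So
the last site, together with its purifying system, is found in the state
$|\sqrt\rho\rangle$ with probability at least $1-\eta_s$. By symmetry this holds
for every site. By the union bound, any $b$ sites are found in the state
$|\sqrt\rho\rangle^{\otimes b}$ with probability at least $1-b\eta_s$.

Fix $b$, and fix a measurement on $b$ purifying systems that attains
$E_F(\rho^{\otimes b})$ in \eqref{eq:KW-identity}. Apply it to each of
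$\lfloor s/b\rfloor$ disjoint blocks of $|\sqrt{\tau_s}\rangle$, with outcomes
$Z_1,Z_2,\dots$. Writing $B^b_{(i)}$ for the $B$ systems in block $i$, we have
\begin{equation}
E_F(\tau_s)\leq H(B^s|Z_1Z_2\cdots)\leq\sum_iH(B^b_{(i)}|Z_i)+b\ln|B|
\leq\frac mb\left[E_F(\rho^{\otimes b})+o(1)\right]+b\ln|B|.
\end{equation}
The first inequality is \eqref{eq:KW-identity}, and the second is strong
subadditivity. The third holds because the state of each block tends to
$|\sqrt\rho\rangle^{\otimes b}$. Letting $m\to\infty$ and then $b\to\infty$
proves \eqref{eq:step1}.

\textit{Step 2: copies of $\omega$ can be hidden among copies of $\rho$.} For a
constant $\gamma>0$, let $L\equiv\lfloor\gamma m\rfloor$ and
$\xi\equiv\omega^{\otimes L}\otimes\rho^{\otimes(m-NL)}$. Let $\sigma$ be the
average of $\xi$ over all permutations of the $m$ sites. We claim that, if
$\gamma$ is small enough, then for all $m$
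\begin{equation}
D(\sigma\|\rho^{\otimes m})\leq\ln2.
\label{eq:step2}
\end{equation}
Give the operators on the support of $\rho$ the inner product
$\Tr\{Y^\dagger\rho^{-1}Y'\}$. Extend it to tensor powers, and write
$\|\cdot\|_\rho$ for the norm. Then $\rho$ is a unit vector, and its orthogonal
complement consists of the traceless operators. Any operator $Y$ on several sites
thus has an orthogonal decomposition $Y=\sum_TY^T$ over subsets $T$ of the sites,
where $Y^T$ lies in the traceless subspace at each site of $T$ and is
proportional to $\rho$ at each other site.

We have $\omega^\emptyset=\rho^{\otimes N}$. We also have $\omega^T=0$ when
$|T|=1$, because every site has marginal $\rho$. With
$a\equiv\sum_{|T|\geq2}\|\omega^T\|_\rho$, it follows that for $x\in(0,1]$
\begin{equation}
\sum_T\|\xi^T\|_\rho\,x^{|T|}=\Big(\sum_T\|\omega^T\|_\rho\,x^{|T|}\Big)^L
\leq e^{aLx^2}.
\label{eq:generating}
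\end{equation}
Choose $\gamma$ such that $4N\gamma\leq1$ and $e^{8a\gamma}\leq2$. Then
\begin{equation}
\|\sigma\|_\rho^2
\leq1+\sum_{s=1}^{NL}\binom ms^{-1}\Big(\sum_{|T|=s}\|\xi^T\|_\rho\Big)^2
\leq1+\sum_{s=1}^{NL}\Big(\frac sm\Big)^s\Big(\frac m{4s}\Big)^se^{8a\gamma s}
\leq2.
\end{equation}
For the first inequality, each of the $\binom ms$ components $\sigma^T$ with
$|T|=s$ is an average of permuted components $\xi^{T'}$, with $T'$ uniformly
distributed among the sets of size $s$. The second uses $\binom ms\geq(m/s)^s$
and \eqref{eq:generating} with $x^2=4s/m\leq1$. The third is a geometric series.
Now \eqref{eq:petz} gives \eqref{eq:step2}.

\textit{Step 3: conclusion.} Fix $\delta\in(0,1)$. By \eqref{eq:step2} and the
substate theorem, there is a state $\sigma'$ within trace distance $\delta$ of
$\sigma$ such that $p\sigma'\leq\rho^{\otimes m}$, where $p\in(0,1/2]$ does not
depend on $m$. Averaging over permutations preserves both properties, so we may
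take $\sigma'$ to be permutation invariant. Write
\begin{equation}
\rho^{\otimes m}=p\sigma'+(1-p)\tau.
\end{equation}
Then $\tau\leq2\rho^{\otimes m}$, and so Step~1 applies to $\tau$. With $s$
chosen as in that step, convexity and monotonicity of $E_F$ give
\begin{equation}
sE_C(\rho)\leq E_F(\rho^{\otimes s})\leq pE_F(\sigma')+(1-p)E_F(\tau_s).
\end{equation}
Since $p$ is constant, \eqref{eq:step1} implies that
$\liminf_mE_F(\sigma')/m\geq E_C(\rho)$. Applying the continuity bound for $E_F$
and letting $\delta\to0$, we get $\liminf_mE_F(\sigma)/m\geq E_C(\rho)$. On the
other hand,
\begin{equation}
\frac1mE_F(\sigma)\leq\frac LmE_F(\omega)+\frac1mE_F(\rho^{\otimes(m-NL)})
\longrightarrow E_C(\rho)+\gamma\left[E_F(\omega)-NE_C(\rho)\right].
\end{equation}
The term in brackets must therefore be non-negative.
\end{proof}

\subsection{Amplifying a component of low Schmidt rank}

For an operator $W$ on one site, let $W^{(m)}\equiv\sum_{i=1}^mW_{B_iR_i}$. The
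next lemma turns an entropy inequality into a norm inequality, with a loss per
site that does not depend on $W$ or on $|R|$. Controlling Schmidt rank with a
low-degree polynomial is an idea from proofs of the area law \cite{ALV12}.
Low-degree approximations of product projections have also been used recently to
prove strong converses \cite{BT26}.

\begin{lemma}
\label{lem:amplify}
Let $c\equiv\ln|B|$. Suppose that $W_{BR}\geq0$ satisfies
\begin{equation}
H(B^m)_\phi+\langle\phi|W^{(m)}|\phi\rangle\geq mc
\label{eq:witness}
\end{equation}
for all $m$ and all unit vectors $|\phi\rangle$ on $m$ sites. For
$\kappa\in(0,1]$, set
\begin{equation}
\theta\equiv\frac{\kappa^2}{c_0^2\,c}\in(0,1),\qquad
g\equiv\kappa\ln\frac{e|B|^2}{\kappa}.
\label{eq:theta-g}
\end{equation}
Then
\begin{equation}
\limsup_{m\to\infty}\frac1m\max_{\tau}\ln
\left\|\tau_{B^m}^{\theta/2}\,e^{-\theta W^{(m)}/2}\right\|^2\leq-\theta(c-g),
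\end{equation}
where the maximum is over states $\tau$ on $B^m$.
\end{lemma}

\begin{proof}
Let $G\equiv e^{-\theta W^{(m)}/2}$ and $\ell_*\equiv\lfloor mc\rfloor$. For
integers $0\leq\ell<\ell_*$, let $\Pi_\ell$ project onto the eigenspaces of
$\tau$ with eigenvalue in $(e^{-\ell-1},e^{-\ell}]$. Let $\Pi_{\ell_*}$ project
onto the remaining ones. Every $\Pi_\ell$ has rank at most $e^{\ell+1}$, and
\begin{equation}
\|\tau^{\theta/2}G\|=\|G\tau^{\theta/2}\|
\leq\sum_{\ell=0}^{\ell_*}e^{-\theta\ell/2}\,\|G\,\Pi_\ell\|.
\label{eq:bands}
\end{equation}
Fix $\ell$ with $\Pi_\ell\neq0$, and define $u\geq0$ by
$\|G\,\Pi_\ell\|=e^{-\theta u/2}$. We show that
\begin{equation}
\ell+u\geq m(c-g)-3
\label{eq:l-plus-u}
\end{equation}
once $m$ exceeds a threshold that depends only on $\theta$ and $c$. The sum in
\eqref{eq:bands} has at most $mc+1$ terms, so this proves the lemma.

If $u\geq mc$, then \eqref{eq:l-plus-u} is immediate. Suppose that $u<mc$. Let
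$|\chi\rangle$ be a unit vector in the range of $\Pi_\ell\otimes I_{R^m}$ that
attains $\|G\,\Pi_\ell\|$, and define the unit vector
$|\phi\rangle\equiv e^{\theta u/2}G|\chi\rangle$. Then
$\langle\phi|e^{\theta W^{(m)}}|\phi\rangle=e^{\theta u}$, and Jensen's
inequality gives
\begin{equation}
\langle\phi|W^{(m)}|\phi\rangle\leq u.
\label{eq:energy}
\end{equation}

We next bound the entanglement of $|\phi\rangle$. The operator $G$ is the product
of the commuting operators $G_i\equiv e^{-\theta W_{B_iR_i}/2}$, whose spectra
lie in $[0,1]$. Apply \eqref{eq:poly} with $\delta=e^{-\theta mc}$. The resulting
polynomial has degree at most $c_0m\sqrt{\theta c}=\kappa m$, and
$Q\equiv q(G_1,\dots,G_m)$ satisfies $\|Q-G\|\leq e^{-\theta mc}$. Hence
\begin{equation}
\left\||\phi\rangle-e^{\theta u/2}Q|\chi\rangle\right\|\leq e^{-\theta mc/2}.
\label{eq:close}
\end{equation}
Each monomial of $Q$ acts on at most $\kappa m$ sites. Choose a basis for the
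operators on $B$ that contains the identity. Then
$Q=\sum_\nu P^\nu_{B^m}\otimes Q^\nu_{R^m}$, where $P^\nu$ runs over tensor
products of basis elements with at most $\kappa m$ factors other than the
identity. The number of such products is at most
\begin{equation}
|B|^{2\kappa m}\sum_{s\leq\kappa m}\binom ms
\leq|B|^{2\kappa m}\kappa^{-\kappa m}(1+\kappa)^m\leq e^{gm}.
\end{equation}
So $Q|\chi\rangle$ lies in $\mathcal{L}\otimes\mathcal{H}_{R^m}$ for a subspace
$\mathcal{L}$ of $\mathcal{H}_{B^m}$ with $\dim\mathcal{L}\leq e^{\ell+1+gm}$. By
\eqref{eq:close}, the state $\phi_{B^m}$ has weight at most $e^{-\theta mc}$
outside $\mathcal{L}$. Pinching with respect to $\mathcal{L}$ and its complement
does not decrease entropy, and so, for large $m$,
\begin{equation}
H(B^m)_\phi\leq\ln2+(\ell+1+gm)+e^{-\theta mc}mc\leq\ell+gm+3.
\end{equation}
Inserting this bound and \eqref{eq:energy} into \eqref{eq:witness} yields
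\eqref{eq:l-plus-u}.
\end{proof}

\section{Redundant side information is almost no better than a measurement}
\label{sec:KW}

We can now prove the central inequality. The sites need not be independent, and
the error term does not involve the dimension of $R$, $V$, or $E$.

\begin{theorem}
\label{thm:KW}
Let $\omega_{B^nR^nVE}$ be any state, and let $\rho_{BR}$ be the average marginal
of $\omega_{B^nR^n}$. Then
\begin{equation}
\frac1nH(B^n|V)_\omega\geq E_C(\rho_{BR})
-\Delta\!\left(\frac1nI(B^nR^n;V|E)_\omega\right).
\end{equation}
\end{theorem}

\begin{proof}
Set $X\equiv B^nR^n$. Fix $\kappa\in(0,1]$, and let $c$, $\theta$, and $g$ be as
in Lemma~\ref{lem:amplify}. By the definition \eqref{eq:Delta}, it suffices to
show that
\begin{equation}
E_C(\rho)\leq\frac1nH(B^n|V)_\omega+\frac{1}{\theta n}I(X;V|E)_\omega+g.
\label{eq:linear}
\end{equation}
Both sides are continuous in $\omega$, so we may assume that $\omega$ is positive
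definite.

Then $\rho$ is an interior point of the set of states on $BR$, and the convex
function $E_C$ has a supporting hyperplane there. That is, there is a Hermitian
operator $W_{BR}$ such that
\begin{equation}
E_C(\zeta)\geq c-\Tr\{W\zeta\}\ \text{ for all states }\zeta_{BR},\qquad
E_C(\rho)=c-\Tr\{W\rho\}.
\label{eq:support}
\end{equation}
Since $E_C\leq c$, we have $W\geq0$. If $|\phi\rangle$ is a unit vector on $m$
sites with average marginal $\zeta$, then Lemma~\ref{lem:marginal} gives
\begin{equation}
H(B^m)_\phi=E_F(\phi)\geq mE_C(\zeta)\geq mc-\langle\phi|W^{(m)}|\phi\rangle.
\end{equation}
Thus $W$ satisfies the hypothesis of Lemma~\ref{lem:amplify}.

We apply Theorem~\ref{thm:repeat} with the test
\begin{equation}
K(z)\equiv\omega_{B^nV}^{\theta z}\,\omega_V^{-\theta z}\,e^{-\theta zW^{(n)}}.
\end{equation}
It is unitary on the imaginary axis, $K(0)=I$, and
\begin{equation}
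\Tr\{\omega_{XV}K'(0)\}=-\theta\left[H(B^n|V)_\omega+n\Tr\{W\rho\}\right].
\label{eq:K-derivative}
\end{equation}
Let $m\equiv nN$, and let $B^n_{(j)}$ be the part of $X_j$ that corresponds to
$B^n$. The factor $e^{-\theta zW^{(n)}}$ on $X_j$ commutes with all of the
earlier tests. Therefore
\begin{equation}
K_{X_NV}(z)\cdots K_{X_1V}(z)=O(\theta z)\,e^{-\theta zW^{(m)}},\qquad
O(w)\equiv O_N(w)\cdots O_1(w),\qquad
O_j(w)\equiv\omega_{B^n_{(j)}V}^w\,\omega_V^{-w}.
\end{equation}

We now remove $V$. The operator $O(w)$ acts on $B^mV$ and is unitary when
$\re w=0$. When $\re w=1/2$, we have
$\Tr_{B^n_{(j)}}\{O_j(w)^\dagger O_j(w)\}=I_V$. Taking these partial traces in
the order $j=N,\dots,1$ gives $\|O(w)\|_2^2=|V|$. Let $\re z=1/2$ and
$\Gamma_{B^mV}\equiv[O(\theta z)^\dagger O(\theta z)]^{1/\theta}$. By
\eqref{eq:stein},
\begin{equation}
\Tr\{\Gamma\}=\|O(\theta z)\|_{2/\theta}^{2/\theta}\leq|V|.
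\end{equation}
Every positive semi-definite operator satisfies
$\Gamma_{B^mV}\leq|V|\,\Gamma_{B^m}\otimes I_V$, as one sees by averaging it over
the $|V|^2$ Heisenberg--Weyl unitaries on $V$. Let
$\tau\equiv\Gamma_{B^m}/\Tr\{\Gamma\}$. Since $x\mapsto x^\theta$ is operator
monotone,
\begin{equation}
O(\theta z)^\dagger O(\theta z)=\Gamma^\theta\leq|V|^{2\theta}\,\tau_{B^m}^\theta\otimes I_V.
\end{equation}
The operator $e^{-\theta zW^{(m)}}$ is $e^{-\theta W^{(m)}/2}$ times a unitary,
so that
\begin{equation}
\left\|K_{X_NV}(z)\cdots K_{X_1V}(z)\right\|^2
\leq|V|^{2\theta}\max_\tau\left\|\tau_{B^m}^{\theta/2}\,e^{-\theta W^{(m)}/2}\right\|^2.
\label{eq:V-removed}
\end{equation}

The right-hand side does not depend on the imaginary part of $z$, and the factor
$|V|^{2\theta}$ does not depend on $N$. We insert \eqref{eq:K-derivative} and
\eqref{eq:V-removed} into Theorem~\ref{thm:repeat}, divide by $\theta nN$, and
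let $N\to\infty$. Lemma~\ref{lem:amplify} then gives
\begin{equation}
-\frac1nH(B^n|V)_\omega-\Tr\{W\rho\}-\frac{1}{\theta n}I(X;V|E)_\omega\leq-(c-g).
\end{equation}
By the equality in \eqref{eq:support}, this is \eqref{eq:linear}.
\end{proof}

When a system is shared among many observers, the chain rule makes most of the
relevant CQMIs small. This gives the bound announced in \eqref{eq:darwin}.

\begin{theorem}
\label{thm:darwin}
Let $\rho_{AB}$ be a state, let $n,k\in\mathbb{N}$, and let $\omega$ be the
result of applying any channel $A^n\to V_1\cdots V_k$ to $\rho_{AB}^{\otimes n}$.
Then
\begin{equation}
\frac{1}{nk}\sum_{j=1}^kI(V_j;B^n)_\omega\leq J^\infty(\overline{A};B)_\rho
+\Delta\!\left(\frac{2H(A)_\rho}{k}\right).
\end{equation}
Moreover, for every $x>0$, at most $2H(A)_\rho/x$ of the observers have
$\frac1nI(V_j;B^n)_\omega>J^\infty(\overline{A};B)_\rho+\Delta(x)$.
\end{theorem}

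\begin{proof}
Let $\psi_{ABR}$ purify $\rho_{AB}$, and apply the channel to $\psi^{\otimes n}$.
Define $x_j\equiv\frac1nI(B^nR^n;V_j|V_1\cdots V_{j-1})_\omega\geq0$. The chain
rule and data processing give
\begin{equation}
\sum_{j=1}^kx_j=\frac1nI(B^nR^n;V_1\cdots V_k)_\omega\leq I(BR;A)_\psi=2H(A)_\rho.
\label{eq:budget}
\end{equation}
For each $j$,
\begin{equation}
\frac1nI(V_j;B^n)_\omega=H(B)_\rho-\frac1nH(B^n|V_j)_\omega
\leq H(B)_\rho-E_C(\psi_{BR})+\Delta(x_j)
=J^\infty(\overline{A};B)_\rho+\Delta(x_j).
\end{equation}
The inequality is Theorem~\ref{thm:KW} with $V=V_j$ and $E=V_1\cdots V_{j-1}$,
and the last equality is \eqref{eq:KW-identity}. The first claim follows by
averaging, since $\Delta$ is concave and non-decreasing. The second follows
because, by \eqref{eq:budget}, at most $2H(A)_\rho/x$ of the $x_j$ exceed $x$.
\end{proof}

\section{Regularized discord as broadcasting cost}
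\label{sec:cost}

\begin{theorem}
\label{thm:cost}
For every state $\rho_{AB}$, the broadcasting cost equals the regularized
discord:
\begin{equation}
\mathcal{C}(\overline{A};B)_\rho=D^\infty(\overline{A};B)_\rho.
\end{equation}
\end{theorem}

\begin{proof}
For the converse, take any $(n,M,\varepsilon)$ protocol. As in \cite{BBMW},
extend the state in \eqref{eq:sigma} by a classical register $\hat M$ that holds
the index $i$. Given $i$, the noise is a local unitary, so that
$I(\hat A\hat M;B^n)_\sigma=nI(A;B)_\rho$. Therefore
\begin{equation}
nI(A;B)_\rho-I(\hat A;B^n)_\sigma=I(\hat M;B^n|\hat A)_\sigma\leq\ln M.
\label{eq:noise}
\end{equation}

Now fix $\ell\in\mathbb{N}$. Apply $\mathcal{B}$ to $\hat A$, then to each of its
two outputs, and so on, along a binary tree of depth $\ell$. This produces
$k=2^\ell$ systems $V_1,\dots,V_k$. The joint state of any one of them with $B^n$
has the form
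$(\mathcal{B}_{j_\ell}\circ\cdots\circ\mathcal{B}_{j_1})(\sigma_{\hat AB^n})$. By
\eqref{eq:broadcastable}, the triangle inequality, and data processing, it lies
within trace distance $\ell\sqrt\varepsilon$ of $\sigma_{\hat AB^n}$. It follows
that
\begin{align}
\frac1nI(\hat A;B^n)_\sigma
&\leq\frac1{nk}\sum_{j=1}^kI(V_j;B^n)+2\ell\sqrt\varepsilon\ln|B|+\frac{2\ln2}{n}\nonumber\\
&\leq J^\infty(\overline{A};B)_\rho+\Delta\big(2^{1-\ell}H(A)_\rho\big)
+2\ell\sqrt\varepsilon\ln|B|+\frac{2\ln2}{n}.
\end{align}
The first inequality is the continuity bound \eqref{eq:AFW}, since all of these
states have the same marginal on $B^n$; it is trivial if
$\ell\sqrt\varepsilon>1$. The second is Theorem~\ref{thm:darwin}, applied to the
channel that appends the ancilla, applies the noise, and runs the tree. Together
with \eqref{eq:noise}, this gives
\begin{equation}
\frac1n\ln M\geq D^\infty(\overline{A};B)_\rho-\Delta\big(2^{1-\ell}H(A)_\rho\big)
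-2\ell\sqrt\varepsilon\ln|B|-\frac{2\ln2}{n}.
\label{eq:finite-converse}
\end{equation}
Letting $n\to\infty$, then $\varepsilon\to0$, and finally $\ell\to\infty$ shows
that $\mathcal{C}(\overline{A};B)_\rho\geq D^\infty(\overline{A};B)_\rho$.

For achievability, fix $b\in\mathbb{N}$ and a measurement on $A^b$ that attains
$J(\overline{A^b};B^b)_{\rho^{\otimes b}}$. By \cite[Theorem~8]{BBMW}, the
discord of a state with respect to a given measurement is the optimal rate for
einselection simulation. Apply this to $\rho^{\otimes b}$. By
Remark~\ref{rem:measure}, the resulting protocols are broadcast einselection
protocols, and their rate per copy of $\rho$ is
\begin{equation}
I(A;B)_\rho-\frac1bJ(\overline{A^b};B^b)_{\rho^{\otimes b}}.
\end{equation}
If $b$ does not divide $n$, Alice completely depolarizes the remaining copies of
$A$. This makes them exactly broadcastable and multiplies $M$ by at most
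$|A|^{2b}$. Letting $b\to\infty$ completes the proof.
\end{proof}

\begin{remark}
The order of limits after \eqref{eq:finite-converse} is the reason that we need a
bound uniform in $n$. A bound that requires $k$ to be exponential in $n$ would
force $\ell$ to be proportional to $n$. It would then constrain only those
protocols whose error is $o(1/n^2)$.
\end{remark}

\section{Squashed entanglement}
\label{sec:squashed}

The squashed entanglement \cite{CW04} is
$E_{\mathrm{sq}}(\rho_{BR})\equiv\frac12\inf I(B;R|E)$, where the infimum is over
extensions of $\rho_{BR}$. By \cite{BBMW}, it is half the deconstruction cost
with the best side information. Optimizing over $E$ in Theorem~\ref{thm:KW} shows
that side information $V$ can beat the Koashi--Winter bound by an extensive amount
only if its squashed entanglement with $B^nR^n$ is extensive.

Squashed entanglement is also the two-observer case of the problem in
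Theorem~\ref{thm:darwin}. For $k\geq2$, define
\begin{equation}
E_k(\rho_{BR})\equiv\inf_{\omega_{BRV_1\cdots V_k}}\frac1k\sum_{j=1}^kH(B|V_j)_\omega,\qquad
E_k^\infty(\rho_{BR})\equiv\lim_{n\to\infty}\frac1nE_k(\rho_{BR}^{\otimes n}),
\end{equation}
where the infimum is again over extensions of $\rho_{BR}$. The limit exists
because $E_k$ is subadditive on tensor products.

\begin{theorem}
\label{thm:hierarchy}
For every state $\rho_{BR}$,
\begin{equation}
E_{\mathrm{sq}}(\rho)=E_2^\infty(\rho)\leq E_3^\infty(\rho)\leq\cdots\leq E_C(\rho),
\qquad
E_C(\rho)-E_k^\infty(\rho)\leq\Delta\!\left(\frac{2H(BR)_\rho}{k}\right).
\end{equation}
In particular, $E_C(\rho)=\lim_{k\to\infty}E_k^\infty(\rho)$.
\end{theorem}

\begin{proof}
Let $k=2$. Enlarging $V_2$ does not increase $H(B|V_2)$, so we may take the
extension to be pure. Then $H(B|V_2)=-H(B|RV_1)$, and we get the familiar
identity $H(B|V_1)+H(B|V_2)=I(B;R|V_1)$. Hence $E_2=E_{\mathrm{sq}}$, and
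$E_2^\infty=E_{\mathrm{sq}}$ because squashed entanglement is additive
\cite{CW04}.

Discarding the observer with the largest conditional entropy shows that
$E_k\leq E_{k+1}$. Giving every observer the label of an optimal pure-state
decomposition shows that $E_k\leq E_F$. Both inequalities survive regularization.

Finally, let $\psi_{ABR}$ purify $\rho_{BR}$. Every extension of
$\rho_{BR}^{\otimes n}$ results from a channel on the $A^n$ systems of
$\psi^{\otimes n}$. The bound on $E_C-E_k^\infty$ is then
Theorem~\ref{thm:darwin}, rewritten with \eqref{eq:KW-identity} and
$H(A)_\psi=H(BR)_\rho$.
\end{proof}

The construction in Section~\ref{sec:repeat} also sharpens the link between
squashed entanglement and extendibility that is used in \cite{BBMW}. A state on
$XV$ is $k$-extendible if it equals the marginal on $X_jV$, for every $j$, of a
state on $k$ copies of $X$ and one copy of $V$. Li and Winter \cite{LW18} showed
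that every state lies within trace distance $O(k\sqrt{E_{\mathrm{sq}}})$ of a
$k$-extendible state. The following improves this to
$\sqrt{(k-1)E_{\mathrm{sq}}}$.

\begin{corollary}
For every state $\rho_{XV}$ and every $k\in\mathbb{N}$, there is a $k$-extendible
state $\sigma_{XV}$ with
\begin{equation}
F(\rho_{XV},\sigma_{XV})\geq e^{-(k-1)E_{\mathrm{sq}}(\rho_{XV})}.
\end{equation}
\end{corollary}

\begin{proof}
Let $\omega_{XVE}$ be positive definite, and use the notation of
Section~\ref{sec:repeat}. The function
$f(z)\equiv\frac1k\sum_{j=0}^{k-1}\langle\psi|S(z)^j|\psi\rangle$ satisfies the
hypotheses of \eqref{eq:three-lines}, and
$f'(0)=-\frac{k-1}{2}I(X;V|E)_\omega$ by \eqref{eq:S-derivative}.

For $\re z=1/2$, Eq.~\eqref{eq:unfold} with $K=I$ gives
$\langle\psi|S(z)^j|\psi\rangle=\langle\Phi_j|\Psi_j\rangle$. The marginal of
$\Phi_j$ on $X_jV$ is $\omega_{XV}$. The marginal $\sigma^j$ of $\Psi_j$ on
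$X_jV$ equals that of $\Psi_{k-1}$, because the later isometries act only on $E$.
Permuting the systems $X_0,\dots,X_{k-1}$ of $\Psi_{k-1}$ at random shows that
$\sigma\equiv\frac1k\sum_j\sigma^j$ is $k$-extendible. Monotonicity and concavity
of the root fidelity give
\begin{equation}
|f(z)|\leq\frac1k\sum_{j=0}^{k-1}\sqrt{F(\omega_{XV},\sigma^j)}\leq\sqrt{F(\omega_{XV},\sigma)}.
\end{equation}
By \eqref{eq:three-lines}, the largest fidelity of $\omega_{XV}$ with a
$k$-extendible state is at least $e^{-(k-1)I(X;V|E)_\omega/2}$. The
$k$-extendible states form a compact set, so this bound extends to all
$\omega_{XVE}$ by continuity. It remains to optimize over extensions of
$\rho_{XV}$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

We have shown that the regularized discord is the rate of noise needed to make
correlations broadcastable, in a task that does not refer to any measurement.
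Approximately broadcastable states form a much larger class than approximately
classical ones, but the extra freedom saves no noise in the many-copy limit. The
reason is that only a bounded number of observers can learn appreciably more per
copy than a collective measurement would reveal, however many copies there are.
The same bound joins the two correlation measures considered in \cite{BBMW}. With
two observers, the optimal sharing of correlations is governed by the squashed
entanglement of the complementary state. With many, it is governed by the
entanglement cost of that state, and hence by the regularized discord.

Our results concern amounts of information. They do not assign a pointer
observable to a given dynamics, as \cite{BPH15} does for small systems, and the
measurement with which we compare may depend on $\rho_{AB}$. We have not proved a
strong converse for the broadcasting cost, and our formula for it is not
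single-letter.

We do not expect the exponent $1/3$ in $\Delta$ to be optimal. At fixed accuracy,
the number of observers required lies between $\Omega(\ln d)$ and $O(\ln^4d)$. It
would be interesting to know whether
$E_C(\omega_{BR})\leq H(B|V)_\omega+C\,I(BR;V|E)_\omega$ holds with a universal
constant $C$. This would close the gap and give an error of order $H(A)/k$ in
\eqref{eq:darwin}.

\appendix

\section{Broadcastable states need not be close to separable states}
\label{app:fermions}

The following example combines antisymmetric states, which are highly extendible
and yet entangled \cite{CSW12}, with an average over scales of the kind used in
embezzlement \cite{vDH03}.

Fix $T\geq2$ and $d>2^{T-1}$. Let $\alpha_s$ be the maximally mixed state on the
antisymmetric subspace of $s+1$ particles of dimension $d$. Bob holds one
particle and Alice holds the other $s$. If Alice keeps only $s'$ of her
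particles, the remaining state is $\alpha_{s'}$, since it is antisymmetric and
invariant under collective unitaries. Define
\begin{equation}
\sigma_{\hat AB}\equiv\frac1T\bigoplus_{i=0}^{T-1}\alpha_{2^i},
\end{equation}
where the direct sum is on Alice's side, so that she knows $i$.

To broadcast this state, Alice reads $i$. If $i\geq1$, she gives half of her
particles to each observer, together with the label $i-1$. If $i=0$, she gives
them a fixed state. Each observer then shares with Bob a state that differs from
$\sigma_{\hat AB}$ only in one term of weight $1/T$. The trace distance is thus
at most $1/T$.

On the other hand, Bob's particle and Alice's first particle lie in the
antisymmetric subspace with probability one. For a separable state, this
probability is at most $1/2$. So $\sigma_{\hat AB}$ is at trace distance at least
$1/2$ from every separable state, and in particular from
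$(\mathcal{P}\circ\mathcal{M})(\sigma_{\hat AB})$ for every measurement
$\mathcal{M}$ and preparation $\mathcal{P}$.

\section{Logarithmically many observers are necessary}
\label{app:locking}

This example is a standard instance of information locking \cite{DHLST04}. Let
$|A|=d$ be prime, and let $\{|\phi_y\rangle\}$ be the $d(d+1)$ vectors of a
complete set of mutually unbiased bases. Let $|B|=d(d+1)$ and
\begin{equation}
\rho_{AB}\equiv\frac1{|B|}\sum_y|\phi_y\rangle\langle\phi_y|_A\otimes|y\rangle\langle y|_B,
\end{equation}
so that $I(A;B)_\rho=\ln d$. These vectors form a two-design \cite{KR05}: the
average of $|\phi_y\rangle\langle\phi_y|^{\otimes2}$ is $2/[d(d+1)]$ times the
projection onto the symmetric subspace.

To bound $J$ on $n$ copies, it suffices to consider measurements with rank-one
elements. For an outcome associated with a unit vector $|v\rangle$ on $A^n$, the
conditional distribution of Bob's string is
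$P(y^n)=(d/|B|)^n|\langle v|\phi_{y^n}\rangle|^2$, where
$|\phi_{y^n}\rangle\equiv|\phi_{y_1}\rangle\otimes\cdots\otimes|\phi_{y_n}\rangle$.
The design property gives
\begin{equation}
\sum_{y^n}P(y^n)^2\leq\left(\frac{d^2}{|B|}\cdot\frac{2}{d(d+1)}\right)^n
\leq\left(\frac{2}{|B|}\right)^n.
\end{equation}
The entropy of $P$ is therefore at least $n\ln(|B|/2)$, and so
$J^\infty(\overline{A};B)_\rho\leq\ln2$.

Now give $A^n$ to the first observer and nothing to the others. The left-hand side
of \eqref{eq:darwin} is $(\ln d)/k$. It can be within $\eta$ of $J^\infty$ only
if $k\geq(\ln d)/(\eta+\ln2)$. Applied to a purification, the same example shows
that for every $k$ there is a state with $E_k^\infty<E_C$.

\end{document}
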